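# A Short Proof of the Stability of ECOC Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Wang and Fu bounded the pointwise hypothesis stability of an error correcting output code (ECOC) ensemble of kernel machines by its number of support vectors. Their proof imports a two-sided leave-one-out lemma and then tracks the strongest competing class through separate upper and lower estimates. This paper derives the same bound directly from the optimality condition of a kernel machine, by one chain of inequalities. No leave-one-out or stability result is assumed. The constant is optimal, and the proof also covers ternary coding matrices.

**Keywords:** Error correcting output codes (ECOC) · Kernel machines · Pointwise hypothesis stability · Leave-one-out bound

## 1 Introduction

A multiclass problem is often solved by training several binary classifiers and combining their outputs. Dietterich and Bakiri [1] described such reductions by a coding matrix, and Allwein, Schapire and Singer [2] added zero entries and loss-based decoding. Bousquet and Elisseeff [3] related the generalization of a learning algorithm to the effect of deleting one training sample. For ECOC kernel machines, Xue, Wang and Fu [4] bounded this effect by the number of support vectors. Their theorem is the subject of this paper.

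For a single machine, the effect of a deletion is well understood. Jaakkola and Haussler [5] bounded the loss of margin at the deleted sample in terms of its coefficient. Passerini, Pontil and Frasconi [6] gave the two-sided version that is quoted without proof in [4]. Zhang [7] proved the corresponding bound in the kernel norm. Such estimates are usually obtained by modifying the two dual solutions and comparing objective values, as Raginsky and Recht [8] recently did for hard margins. Okumura, Suzuki and Takeuchi [9] gave related bounds for differentiable losses.

Our contribution is a proof of the whole theorem, including the single-machine estimate, in a few lines. We write the squared distance between the original and retrained machines as a sum over the samples. By convexity, only the term of the deleted sample can be positive. This device is classical: it is the monotonicity argument associated with Minty [10], and related arguments are used for perturbations of support vector machines (SVMs) in [11, Chap. 5] and [12]. We claim neither the device nor the single-machine estimate as new, only the resulting simplification.

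Section 2 describes the machines, and Sect. 3 states and proves the theorem. Section 4 gives two applications, and Sect. 5 concludes.

## 2 ECOC Kernel Machines

### 2.1 ECOC

Let there be $k\ge2$ classes and a coding matrix $M=(m_{qs})\in\{-1,1\}^{k\times l}$. The training set $S$ consists of samples $z_j=(x_j,y_j)\in X\times\{1,\dots,k\}$, $j=1,\dots,m$. The $s$th classifier $f_s$ is trained with the binary labels $m_{y_js}$. Linear loss-based decoding chooses the class $q$ with the largest *score*

$$
m_qf(x)=\sum_{s=1}^l m_{qs}f_s(x).
$$

### 2.2 Kernel Machines

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, so that $h(x)=\langle h,K(x,\cdot)\rangle$ for $h\in\mathcal H$. Given labels $u_j\in\{-1,1\}$, a convex loss $V:\mathbb R\to\mathbb R$ and $\lambda>0$, the kernel machine is the unique minimizer of

$$
F[f]=\frac1m\sum_{j=1}^m V(u_jf(x_j))+\lambda\|f\|^2. \tag{1}
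$$

Write $\partial V(t)$ for the set of slopes of the supporting lines of $V$ at $t$, and put $C=1/(2m\lambda)$. Taken term by term, the optimality condition $0\in\partial F[f]$ [13, Chap. 16] says that $f$ is the minimizer if and only if there are numbers $\alpha_j$ with

$$
f=\sum_j\alpha_ju_jK(x_j,\cdot),\qquad -\alpha_j/C\in\partial V(u_jf(x_j))\ \text{ for all } j. \tag{2}
$$

These are the usual dual coefficients. If they are not unique, any choice satisfying (2) may be used.

For differentiable $V$, condition (2) just says that the gradient of $F$ vanishes. For an SVM, where $V(t)=\max(1-t,0)$, it can be read off the quadratic program, which maximizes $\sum_j\alpha_j-\frac12\|\sum_j\alpha_ju_jK(x_j,\cdot)\|^2$ over $[0,C]^m$. The $j$th partial derivative is $1-u_jf(x_j)$. Thus $\alpha_j=C$ when $u_jf(x_j)<1$ and $\alpha_j=0$ when $u_jf(x_j)>1$, which is (2).

## 3 Pointwise Hypothesis Stability of ECOC Kernel Machines

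### 3.1 Pointwise Hypothesis Stability

Let $f=(f_1,\dots,f_l)$ be trained on $S$. Let $f^{\setminus i}$ be obtained by deleting the $i$th summand of (1) in every machine, so that $C$ is unchanged.

**Definition 1 (Pointwise Hypothesis Stability).** The ensemble has pointwise hypothesis stability $\delta$ on $S$ for a multiclass loss $\ell$ if

$$
\mathbb E_S\big[|\ell(f,z_i)-\ell(f^{\setminus i},z_i)|\big]:=\frac1m\sum_{i=1}^m|\ell(f,z_i)-\ell(f^{\setminus i},z_i)|\le\delta .
$$

Here $\mathbb E_S$ is the average over the training samples, as in the proof in [4]. Random training sets are treated in Sect. 4.1.

### 3.2 Multiclass Loss Function

The multiclass margin is the score of the true class minus the best other score. The loss is its negative:

$$
g(x,y)=m_yf(x)-\max_{q\ne y}m_qf(x),\qquad \ell(f,z)=-g(x,y). \tag{3}
$$

### 3.3 The Stability Bound

Let $\theta(t)=1$ for $t>0$ and $\theta(t)=0$ otherwise.

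**Theorem 1 (Xue, Wang and Fu [4]).** *Let $M\in\{-1,1\}^{k\times l}$, and let the $s$th kernel machine be $f_s=\sum_j\alpha_j^sm_{y_js}K^s(x_j,\cdot)$, with coefficients $\alpha_j^s\in[0,C]$. Put $\kappa=\max_{s,i}K^s(x_i,x_i)$. Then, for the loss (3),*

$$
\mathbb E_S\big[|\ell(f,z_i)-\ell(f^{\setminus i},z_i)|\big]\le\frac{2\kappa C}{m}\sum_{i=1}^m\sum_{s=1}^l\theta(\alpha_i^s). \tag{4}
$$

**Proof.** Fix $i$ and $s$, and write $u_j=m_{y_js}$. Let $\beta_j$ be the coefficients of $f_s^{\setminus i}$, with $\beta_i=0$, and put

$$
h=f_s-f_s^{\setminus i}=\sum_j(\alpha_j^s-\beta_j)u_jK^s(x_j,\cdot).
$$

For $j\ne i$, condition (2) says that $-\alpha_j^s/C$ and $-\beta_j/C$ are slopes of $V$ at $u_jf_s(x_j)$ and $u_jf_s^{\setminus i}(x_j)$, respectively. The slopes of a convex function are nondecreasing, so $(\alpha_j^s-\beta_j)u_jh(x_j)\le0$. With the Cauchy–Schwarz inequality and the reproducing property, this gives

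$$
h(x_i)^2\;\le\;\kappa\|h\|^2\;=\;\kappa\sum_j(\alpha_j^s-\beta_j)u_jh(x_j)\;\le\;\kappa\,\alpha_i^s\,|h(x_i)|. \tag{5}
$$

Thus deleting $z_i$ changes $f_s(x_i)$ by at most $\kappa\alpha_i^s$. Every score at $x_i$ therefore changes by at most $\kappa\sum_s\alpha_i^s$, and so does any maximum of scores. By (3),

$$
|\ell(f,z_i)-\ell(f^{\setminus i},z_i)|\le2\kappa\sum_{s=1}^l\alpha_i^s. \tag{6}
$$

Use $\alpha_i^s\le C\theta(\alpha_i^s)$ and average over $i$. ∎

**Remark 1 (Comparison).** The only earlier proof of Theorem 1 known to us is that of [4]. Chain (5) replaces its Lemma 1, including the proofs of both halves of that lemma. The step from (5) to (6) replaces its displays (10)–(22), because neither the direction of the change nor the identity of the competing class is needed.

One could also assemble a proof from other results. The norm bound of [7] would suffice, but it contains the main difficulty, and its proof goes through the conjugate loss and a comparison of dual objectives. The uniform bound of [3] requires a Lipschitz loss and a comparison of primal objectives, and a second argument is then needed for the samples with $\alpha_i^s=0$. Chain (5) compares no objective values and treats all samples at once.

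**Remark 2 (Sharpness).** Take an SVM with $m=k=2$, $l=1$, $M=(1,-1)^T$, $K\equiv1$, $C\le\frac12$, and one sample from each class. By (2), $f_1=0$ and $\alpha_1=\alpha_2=C$. Deleting the sample with binary label $u$ gives the constant function $-uC$. Both sides of (4) equal $2C$, so the constant cannot be improved.

This example also shows that our two conventions are necessary for the theorem. If the factor $1/m$ in (1) became $1/(m-1)$ after deletion, the left side of (4) would be $4C$. If an arbitrary expansion of $f_1$ could replace the dual coefficients, then $\alpha_1=\alpha_2=0$ would make the right side zero.

## 4 Applications of the Stability Bound

### 4.1 Model Selection

Averaging (6) gives the stability value $\frac{2\kappa}{m}\sum_{i,s}\alpha_i^s$. It is available after one training run and never exceeds the bound in (4). For the logistic loss every coefficient is positive, so the count in (4) is always $ml$, whereas this value still depends on the fitted machines.

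If the samples are independent and identically distributed, then $|\ell(f,z_i)-\ell(f^{\setminus i},z_i)|$ has the same expectation for every $i$. This expectation is the quantity in the definition of stability in [3], and it is at most the expectation of either bound.

### 4.2 Ternary Coding Matrices

For $M\in\{-1,0,1\}^{k\times l}$, the $s$th machine ignores the samples with $m_{y_is}=0$. The remark after the theorem in [4] proposes setting $\alpha_i^s=0$ for these samples and leaves the justification open.

With this convention, (6) and (4) remain true. If $m_{y_is}=0$, deleting $z_i$ does not change $f_s$. Otherwise (5) applies, with $j$ ranging over the samples used by that machine. In both cases $f_s(x_i)$ changes by at most $\kappa\alpha_i^s$, and the rest of the proof needs only $|m_{qs}|\le1$.

## 5 Conclusion

The stability theorem for ECOC kernel machines follows from two elementary facts: the slopes of a convex loss are nondecreasing, and a maximum changes no more than its arguments do. They give the bound of [4] with its optimal constant, sample by sample, for both binary and ternary coding matrices.

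## References

1. Dietterich, T.G., Bakiri, G.: Solving multiclass learning problems via error-correcting output codes. *J. Artif. Intell. Res.* **2**, 263–286 (1995)
2. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: a unifying approach for margin classifiers. *J. Mach. Learn. Res.* **1**, 113–141 (2000)
3. Bousquet, O., Elisseeff, A.: Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526 (2002)
4. Xue, A., Wang, X., Fu, X.: Stability analysis of ECOC kernel machines
5. Jaakkola, T.S., Haussler, D.: Probabilistic kernel regression models. In: Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics (1999)
6. Passerini, A., Pontil, M., Frasconi, P.: New results on error correcting output codes of kernel machines. *IEEE Trans. Neural Netw.* **15**(1), 45–54 (2004)
7. Zhang, T.: Leave-one-out bounds for kernel methods. *Neural Comput.* **15**(6), 1397–1437 (2003)
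8. Raginsky, M., Recht, B.: Separating geometry from probability in the analysis of generalization. arXiv:2604.19560 (2026)
9. Okumura, S., Suzuki, Y., Takeuchi, I.: Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems. arXiv:1504.02870 (2015)
10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346 (1962)
11. Steinwart, I., Christmann, A.: *Support Vector Machines*. Springer, New York (2008)
12. Köhler, H., Christmann, A.: Total stability of SVMs and localized SVMs. arXiv:2101.12678 (2021)
13. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)
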